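# Set-Query Lower Bounds for Dynamic Normalised Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional cell-probe lower bounds for data structures that process edge updates and label a queried node set $Y$ according to an approximately optimal $k$-way normalised cut. Jourdan, Macgregor and Schwartzman (ICML 2026) state a guarantee which, on bounded-degree graphs, amounts to $O(\log n)$ time per update and $O(1)$ time per label, after a cost per query that is independent of $Y$. We show that no data structure meets this guarantee for the average-conductance objective.

Suppose that the word size and worst-case update time are polylogarithmic and that $|Y|=\sqrt n$. For any finite approximation ratio, a label costs $\Omega(\log n/(\log\log n)^2)$ probes when $k=2$, and $\Omega(\log n/\log\log n)$ probes when $k=\lceil\log n\rceil$. The second bound is tight on graphs whose optimum is zero. For ratio $1+n^{-\delta}$, with a small constant $\delta>0$ and polynomial edge weights, the cost rises to $\Omega(\log^{3/2}n/(\log\log n)^2)$ when $k=2$, and to $\Omega((\log n/\log\log n)^2)$ when $k=n^{\delta/20}$. The lower bounds allow constant error probability and need only edge insertions into graphs of maximum degree three.

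## 1. Introduction

When a graph changes over time, recomputing its clusters after each change is expensive. It is also often unnecessary, since a user may want the labels of only some nodes. A dynamic clustering data structure therefore has three costs: a cost per update, a fixed cost per query, and a cost for each node that the query labels.

Coresets suggest that the last cost could be constant. Normalised cut can be rewritten as kernel $k$-means (Dhillon et al., 2007). Coreset spectral clustering (Jourdan et al., 2025) uses this to cluster a small weighted sample, after which each node gets its label by inspecting its neighbours. Jourdan et al. (2026) make this method dynamic and state the following.

**Claim 1** (Jourdan et al. (2026), informal version of their Theorem 6). *Given an $\alpha$-approximation algorithm for normalised cut, there is a data structure with $O(\log n)$ update time that, with high constant probability, labels any set $Y$ consistently with an $\alpha\frac{1+\varepsilon}{1-\varepsilon}$-approximate partition. On bounded-degree graphs a query takes time $\mathrm{poly}(k,1/\varepsilon,\log n)+O(|Y|)$, plus one call to the algorithm on $\mathrm{poly}(k/\varepsilon)$ nodes.*

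The objective is the average conductance of the $k$ parts (their Definitions 6 and 7).

**Set Queries** We ask how small the cost per label can be for an arbitrary data structure. We work in the cell-probe model, which charges only for memory accesses. The call to the clustering algorithm is then free, even with $\alpha=1$, so the difficulty of computing a good cut plays no role.

Known lower bounds for a single query do not answer this question. They are polylogarithmic, and the fixed cost of a set query can absorb them. We need to show that many labels, requested together, cost many times as much as one.

### 1.1. Our Results

We show that Claim 1 is unattainable, and we determine the correct cost per label on perfectly clustered graphs with moderately many clusters. We also rule out a natural repair of the claim, in which each label may cost $O(\log n)$. Let $w$ be the word size, let $t_u$ be the worst-case update time, and put $\lambda\triangleq\log(wt_u)$.

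**Theorem 1** (Main result (informal version of Theorems 2–4)). *There is a constant $C$ for which the following hold.*

1. *For any finite approximation ratio and $Ck\le |Y|\le n/(wt_u)^C$, a query needs*
$$\Omega\left(|Y|\cdot\frac{\log(n/|Y|)}{\lambda}\cdot\min\left\{1,\frac{\log k}{\lambda}\right\}\right)$$
*probes. This is tight on graphs with optimum zero when $w=\Theta(\log n)$, $t_u\ge\log^{12}n$ and $k\ge t_u^{\Omega(1)}$.*

2. *For ratio $1+\varepsilon$ and polynomial weights, where $\varepsilon\le(wt_u)^{-C}$, $2\le k\le\varepsilon^{-1/20}$ and $Ck\le|Y|\le\varepsilon n$, a query needs*
$$\Omega\left(|Y|\cdot\frac{\log(1/\varepsilon)\,\big(\log k+\sqrt{\log(1/\varepsilon)}\big)}{\lambda^2}\right)$$
*probes.*

The first bound holds even if the graph is a disjoint union of $k$ weighted clusters, each of conductance at least $1/3$. It also implies that the query time of Claim 1, over all $k$, requires update time $n^{\Omega(1)}$. The second bound reaches $(\log n/\log\log n)^2$ per label. This is the scale of the highest single-query bounds known for explicit dynamic problems with polylogarithmic update time.

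| Source | Ratio | Clusters | Probes per label |
|---|---|---|---|
| Claim 1 | $1+n^{-\delta}$ | $k\le n^{\delta}$ | $O(1)$, claimed |
| **Theorem 2** | any finite | $2$ | $\Omega(\log n/(\log\log n)^2)$ |
| **Theorem 2** | any finite | $\lceil\log n\rceil$ | $\Omega(\log n/\log\log n)$ |
| Theorem 3 (optimum zero) | $1$ | any | $O(\log n/\log\log n)$ |
| **Theorem 4** | $1+n^{-\delta}$ | $2$ | $\Omega(\log^{3/2}n/(\log\log n)^2)$ |
| **Theorem 4** | $1+n^{-\delta}$ | $\lfloor n^{\delta/20}\rfloor$ | $\Omega((\log n/\log\log n)^2)$ |

*Table 1.* Cost per label for a query of $\sqrt n$ nodes on graphs of maximum degree three, with logarithmic words and polylogarithmic update time. Here $\delta>0$ is a sufficiently small constant.

**Our Approach** We first prove two direct sum lemmas for batches of linear queries. Both allow the whole batch to fail with probability $1/3$, and allow one percent of the answers to be wrong otherwise. This tolerance is needed because an approximate cut may mislabel some nodes. We then encode linear queries as cluster labels in two ways. A random cover of a tree gives the first bound. For the second, we build a network whose optimal cut evaluates dense linear forms by plurality votes.

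**Paper Structure** Section 2 fixes the model, and Section 3 gives the direct sum lemmas. Sections 4 and 5 contain the two constructions. Section 6 explains where the argument for Claim 1 breaks. Appendix A proves the lemma for one-bit labels, and Appendix B states and derives the formal theorems.

### 1.2. Related Work

Laenen & Sun (2024) give an incremental spectral clustering algorithm under a cluster-structure assumption. Goranci et al. (2021; 2026) maintain approximations to related cut objectives. We know of no earlier cell-probe lower bound for set queries to normalised cut.

Our epochs come from the chronogram method of Fredman & Saks (1989). Miltersen et al. (1994) and Henzinger & Fredman (1998) applied it to connectivity using a two-fold cover of a path, which our tree construction adapts. Pătraşcu & Demaine (2006) proved an $\Omega(\log n)$ bound for connectivity. Their instances have polynomially many components and already group queries into batches; they are the closest precedent for Theorem 2. Alman et al. (2018) study connectivity with errors. Direct sums appear in Pătraşcu & Thorup (2006) for static problems and in Yu (2016) for partial sums.

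Larsen (2012) combined the chronogram with cell sampling (Panigrahy et al., 2010) to prove an $\Omega((\log n/\log\log n)^2)$ bound for queries with long answers. Lemma 1 extends his method to batches with errors. For Boolean answers, Larsen et al. (2018) obtained $\tilde\Omega(\log^{3/2}n)$ using Chebyshev polynomials, and Larsen & Yu (2023) carried this to directed reachability. The use of an approximating polynomial in Lemma 2 comes from that work.

Ko (2026a; b; c; d) recently reached $\Omega((\log n/\log\log n)^2)$ for Boolean problems, including with bounded error. His equalising coin serves the same purpose as the reweighting in our Appendix A. His bounds concern queries answered one at a time. Ours are bounds per label, for an approximation problem on undirected graphs, and they survive a polynomial fixed cost per query.

## 2. Preliminaries

Logarithms are base two. Graphs are undirected and loopless, with positive integer weights and at most $n$ nodes. For a node set $S$, let $\mathrm{cut}(S)$ be the weight of the edges leaving $S$, and let $\mathrm{vol}(S)$ be the sum of its weighted degrees.

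**Definition 1** (Normalised cut and consistency). *For a partition $\Pi$ into $k$ nonempty parts, let*
$$\mathrm{NC}(\Pi)\triangleq\frac1k\sum_{S\in\Pi}\frac{\mathrm{cut}(S)}{\mathrm{vol}(S)}.$$
*A labelling $Y\to[k]$ is $\alpha$-consistent if it extends to a $k$-partition whose value is at most $\alpha$ times the optimum.*

**Definition 2** (Cell-probe data structure). *Memory consists of $2^w$ cells of $w\ge\log n$ bits. Computation and access to a random string are free. On every fixed operation sequence, each update makes at most $t_u\ge2$ probes in expectation, and each query makes at most $t_q$ probes in expectation. The data structure has ratio $\alpha$ if each query returns an $\alpha$-consistent labelling with probability at least $2/3$.*

This covers worst-case update bounds, but not amortised ones. Our sequences end with their only query. Once the random string is fixed, we may treat that query as a decision tree which writes nothing and probes no cell twice.

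Both constructions have the following form.

**Definition 3** (Layered instance). *Fix a prime $p\le 2^w$ and integers $m\ge200$, $E\ge1$ and $h\ge1$. Let $\beta$ be the least power of two with $\beta\ge2^{13}hwt_u$. For $j\in[E]$, put*
$$B\triangleq\beta^2,\qquad D_j\triangleq B^{j+1},\qquad r_j\triangleq D_j/\beta,$$
*and assume $D_E\le2^w$. Fix a finite set $\mathcal Q$ and vectors $v_j(q)\in\mathbb F_p^{D_j}$ for $q\in\mathcal Q$.*

*Draw data $X_{j,b}\in\mathbb F_p^{D_j}$, for $j\in[E]$ and $b\in[m]$, and a batch $Q=(q_1,\dots,q_m)\in\mathcal Q^m$, all independently and uniformly. The answer in block $b$ is*
$$A_b\triangleq\sum_{j=1}^E\langle v_j(q_b),X_{j,b}\rangle.\tag{1}$$
*A vector in $\mathbb F_p^m$ is* good *if it agrees with $(A_1,\dots,A_m)$ in at least $0.99m$ places.*

*A layered instance consists of a fixed prefix of updates, then epochs $E,E-1,\dots,1$, and then one query determined by $Q$. Epoch $j$ has at most $hmD_j$ updates and is determined by $X_j=(X_{j,b})_b$. A fixed rule converts the returned labels into an* output *in $\mathbb F_p^m$, which must be good whenever the labelling is consistent.*

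We use two standard entropy estimates. An $N$-element set has at most $2^{0.081N}$ subsets of size at most $N/100$, and at most $2^{0.47N}$ subsets of size at most $N/10$.

## 3. Cell Sampling for Set Queries

Run a data structure on a layered instance and fix an epoch $j$. Write $X=X_j$, $D=D_j$ and $r=r_j$. Let $\omega$ consist of the random string and the data of all other epochs. Then $\omega$ determines the memory just before epoch $j$.

Let $W$ be the set of cells last written in epoch $j$, and let $W'$ be the set of cells written in later epochs. Let $N_j$ be the number of cells of $W$ that the query probes. The sets $W$ for different epochs are disjoint, so
$$\sum_j\mathbb E[N_j]\le t_q.\tag{2}$$

Put $s\triangleq20hmDt_u$. Call $(\omega,X)$ *regular* if $|W|\le s$ and $|W'|\le2s/B$. Since $\sum_{i<j}D_i\le 2D/B$, Markov's inequality shows that $(\omega,X)$ is regular with probability at least $0.9$.

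**Summaries** A *summary* is a triple of sets of (address, content) pairs, each set of size at most $2s/B$. The number of summaries is at most
$$(2^{2w}+1)^{6s/B}\le2^{360hwt_umr/\beta}\le2^{mr/16}.\tag{3}$$

Draw two independent samples $P,P'\subseteq W$, each containing every cell independently with probability $1/B$. The *sampled triple* lists $W'$, $P$ and $P'$ with their final contents. If $(\omega,X)$ is regular, then by the Chernoff bound this triple is too large to be a summary with probability at most
$$2e^{-s/(3B)}\le2e^{-6mB}.\tag{4}$$

**Simulating a Query** Given $\omega$, a triple $\sigma$ and a batch $Q$, take the memory from before epoch $j$ and overwrite it with the first two sets of $\sigma$, resolving any conflict by a fixed rule. Then run the query. This simulation uses $X$ only through $\sigma$. For the sampled triple, it coincides with the real run whenever $P$ contains all $N_j$ cells of $W$ that the real run probes. That event has probability $B^{-N_j}$.

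**Lemma 1.** *Suppose that, for every $j$, each subspace of dimension less than $r_j$ contains $v_j(q)$ for at most a $1/(2p)$ fraction of $q\in\mathcal Q$. Then*
$$t_q\ge\frac{mE\log p}{32\log B}.$$

*Proof.* Fix $j$, $\omega$ and a summary $\sigma$. Let $G_\sigma(X)$ be the probability, over $Q$, that the simulated output is good for $X$. Draw independent batches $Q^1,\dots,Q^r$. Then $\mathbb E_X[G_\sigma^r]$ is the probability that all $r$ simulated outputs are good.

Call a pair $(i,b)$ *stale* if $v_j(q_b^i)$ lies in the span of $v_j(q_b^1),\dots,v_j(q_b^{i-1})$. Given the queries at all lexicographically earlier pairs, a pair is stale with probability at most $1/(2p)$. Given all the batches, the simulated outputs are fixed, while the true answers at the non-stale pairs are independent and uniform. The simulation is therefore right on all of a fixed set $S$ of pairs with probability at most
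$$\mathbb E\prod_{(i,b)\in S}\Big(\mathbf 1[(i,b)\text{ is stale}]+\frac1p\Big)\le\Big(\frac3{2p}\Big)^{|S|}.$$
A union bound over the sets of size $\lceil0.99mr\rceil$ gives
$$\mathbb E_X[G_\sigma^r]\le2^{0.081mr}\Big(\frac3{2p}\Big)^{0.99mr}\le p^{-mr/4}.$$
By Markov's inequality, $\Pr_X[G_\sigma\ge p^{-m/8}]\le p^{-mr/8}$. By (3), except with probability $2^{-mr/16}<0.01$ over $X$,
$$G_\sigma(X)<p^{-m/8}\quad\text{for every summary }\sigma.\tag{5}$$

Put $\tau\triangleq m\log p/(16\log B)$, so that $B^\tau=p^{m/16}$. Take a regular $(\omega,X)$ satisfying (5). Let $F$ be the probability, over $Q$, that the real output is good and $N_j\le\tau$. Averaging over the sampled triple and using (4), we get
$$F\cdot B^{-\tau}\le p^{-m/8}+2e^{-6mB}.$$
Since $m\ge200$ and $\log p\le w\le B$, this gives $F<0.01$.

Overall, the output is good with $N_j\le\tau$ with probability at most $0.1+0.01+0.01$. It is good with probability at least $2/3$, so $\Pr[N_j>\tau]>1/2$. Summing over the epochs in (2) proves the lemma. ∎

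For $p=2$, Lemma 1 cannot give more than a logarithmic cost per answer. The next lemma, proved in Appendix A, can.

**Lemma 2.** *Suppose that $p=2$, $E\ge200$ and $|\mathcal Q|\ge D_E^2$. Suppose also that, for every $j$, the vectors $v_j(q)$ for any $r_j$ distinct values of $q$ are linearly independent. Then*
$$t_q=\Omega\big(mE^{3/2}/\sqrt{\log B}\big).$$

## 4. Perfectly Clustered Graphs

If a graph has exactly $k$ components, its optimum is zero. For every finite $\alpha$, the only $\alpha$-approximate partition is then the partition into components.

### 4.1. Random Covers of a Tree

Let $p\le k$ be prime, let $m\ge200$ be a power of two, and put $h=2p$. Take a complete binary tree with $mD_E$ leaves. The $m$ subtrees with $D_E$ leaves are the blocks, and $\mathcal Q$ indexes the leaves of a block. Each block has a level with exactly $D_j$ nodes, which we call its *$j$th data level*.

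Give each non-root node $u$ a shift $x_u\in\mathbb F_p$. The shifts on the $j$th data level of block $b$ are the entries of $X_{j,b}$, and all other shifts are zero. The graph has nodes $(u,i)$ for $i\in\mathbb F_p$, and edges
$$\{(u,i),\ (\mathrm{parent}(u),\,i+x_u)\}.$$
It is a disjoint union of $p$ copies of the tree. The prefix inserts $k-p$ further disjoint edges, so the final graph has exactly $k$ components.

**Updates** We insert the tree edges from the leaves upwards. Epoch $j$ starts with the edges from the $j$th data level to its parents. It continues up to data level $j-1$, or to the root if $j=1$. It makes at most $2pmD_j$ insertions, all determined by $X_j$.

**The Query** Let $v_j(q)$ be the unit vector that indicates the ancestor of leaf $q$ on the $j$th data level. If $u_b$ is leaf $q_b$ of block $b$, then $(u_b,0)$ lies in the component of $(\mathrm{root},A_b)$. We query these $m$ nodes and the $p$ copies of the root. A consistent labelling reveals every $A_b$.

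A subspace of dimension less than $r_j$ contains fewer than $r_j$ of the $D_j$ unit vectors. This fraction is below $1/\beta\le1/(2p)$, so Lemma 1 applies.

**Well-Connected Clusters** The construction works with any positive weights. Suppose that an edge whose lower end has height $i$ gets weight $4^i\le n^2$. The subtree below that edge has volume at most
$$4^i+2\sum_{t\ge1}2^t4^{i-t}\le3\cdot4^i.$$
A set $S$ that avoids the root is covered by the subtrees of those of its nodes whose parents lie outside $S$. Hence $\mathrm{cut}(S)\ge\mathrm{vol}(S)/3$. One side of every cut avoids the root, so each component has conductance at least $1/3$.

We have proved the following.

**Lemma 3.** *If $2pmD_E+2k\le n$, this is a layered instance for every finite ratio, and it satisfies the hypothesis of Lemma 1. It uses only insertions, has maximum degree three, and queries $m+p$ nodes.*

### 4.2. A Matching Data Structure

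The upper bound combines known tools. Kapron et al. (2013) maintain a spanning forest in $O(\log^5n)$ worst-case time per update. It is correct with high probability on any fixed sequence of polynomial length.

Store the Euler tour of each tree (Henzinger & King, 1999) at the leaves of a $(\kappa,2\kappa)$-tree with parent pointers, where $\kappa\ge2$. A link or cut takes $O(1)$ splits and joins, each costing $O(\kappa\log n)$. An edge update therefore costs $O(\kappa\log^6n)$.

A query walks upwards from each node of $Y$ and never revisits a tree node, as in the batched queries of Tseng et al. (2019). There are $O(n/\kappa^i)$ non-root tree nodes at height $i$. The number of probes is thus
$$O\Big(|Y|+\sum_{i\ge0}\min\{|Y|,n/\kappa^i\}\Big)=O\Big(|Y|\Big(1+\frac{\log(n/|Y|)}{\log \kappa}\Big)\Big).\tag{6}$$

This identifies the component of every queried node. Give distinct labels to the first $k$ components found, and reuse the last label for any others. If the optimum is zero, the graph has at least $k$ components, and this labelling extends to an optimal partition.

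## 5. Plurality Networks

In a tree cover, each answer depends on only one symbol from each epoch. We now make it depend on a dense linear form. Let $p\le k$ be prime, put $h=2\lceil\log p\rceil$ and $K\triangleq|\mathcal Q|=pD_E^2$, and assume
$$\Gamma\triangleq404p^5D_E^4\le\frac1{300\varepsilon},\qquad \max\{k,200\}\le m\le\varepsilon n.\tag{7}$$

For each $j$, choose the $K$ vectors $v_j(q)$ greedily so that any $r_j$ of them are independent. Each choice excludes at most $(Kp)^{r_j-1}$ vectors. This is less than $p^{D_j}$, because $Kp\le\Gamma\le2^w$ and $wr_j<D_j$.

A subspace of dimension less than $r_j$ then contains fewer than $r_j\le K/(2p)$ of these vectors. The hypothesis of Lemma 1 holds, and so does that of Lemma 2 when $p=2$ and $E\ge200$.

### 5.1. Computing Linear Forms by Voting

The network has $k$ *terminals* with fixed labels $0,\dots,k-1$. Each block adds three layers: *inputs*, *gates* and *outputs*. A node's *in-edges* lead to terminals or earlier layers, and its *out-edges* lead to later layers.

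We define an intended labelling $f^*$ layer by layer. The *score* of a label at a node is the weight of its in-edges to nodes with that label, and $f^*$ picks the highest score. We ensure that

> $(\ast)$ at every non-terminal node, the highest score exceeds every other score by at least one more than the total weight of the node's out-edges.

Write the data of a block in binary as $x_1,\dots,x_N$, where $N=\lceil\log p\rceil\sum_jD_j$. Put $Z\triangleq pN\le2p^2D_E$. For each $q$, choose coefficients $c_i\in\{1,\dots,p\}$, independent of the data, so that $z\triangleq\sum_ic_ix_i$ is congruent modulo $p$ to the answer (1) for $q$. Let $Z_q\triangleq\sum_ic_i\le Z$.

**Inputs** Each bit $x_i$ has a positive and a negative input. One edge of weight $6pKZ+1$, called a *pin*, joins the positive input to terminal $x_i$. Another pin joins the negative input to terminal $1-x_i$. The pins are the only edges that depend on the data.

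**Gates** A gate for $q$ has a target $a\in\{1,\dots,p-1\}$ and a threshold $\theta\in\{0,\dots,Z_q\}$. It has edges of weights $2c_i$ either to all negative inputs or to all positive inputs. Let $2\xi$ be the weight of those edges that lead to inputs labelled $0$. Then $\xi=z$ in the first case and $\xi=Z_q-z$ in the second.

Join the gate to terminal $0$ with weight $4Z$, and to terminal $a$ with the positive weight
$$4Z+2\theta+1-2(Z_q-\theta)\mathbf 1[a=1].$$
The score of $a$ minus the score of $0$ is $1+2(\theta-\xi)$ if $a\ne1$, and $1+4(\theta-\xi)$ if $a=1$. Label $0$ scores at least $4Z$, and any label other than $0$ and $a$ scores at most $2Z$. So the gate takes label $a$ if $\xi\le\theta$ and label $0$ otherwise, with margin at least one. Finally, we triple all its in-edge weights, which makes the margin at least three.

For every $u\in\{1,\dots,Z_q\}$ not divisible by $p$, create two gates with target $u\bmod p$. One tests $z\le u$, and the other tests $Z_q-z\le Z_q-u$. If $z=u$, both take the target label. Otherwise one takes the target label and the other takes $0$.

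**Outputs** The output for $q$ has an edge of weight two to each gate for $q$. For $a\ne0$, let $n_a$ be the number of gate pairs with target $a$, and put $n_0\triangleq\sum_{a\neq0}n_a\le Z$. For each $a\in\{0,\dots,p-1\}$, join the output to terminal $a$ with weight
$$2(Z+1-n_a)+\mathbf 1[a=0].$$
If $z\equiv0\pmod p$, label $0$ scores $2Z+3$ and the other labels of $\mathbb F_p$ score $2Z+2$. If $z\equiv a\not\equiv0$, weight two moves from label $0$ to label $a$. In both cases the output takes label $z\bmod p$, with margin at least one.

The out-edges of an input weigh at most $6pKZ$, those of a gate weigh two, and an output has none. Thus $(\ast)$ holds. In one block, the in-edges of the inputs, gates and outputs weigh at most $14KZ^2$, $78KZ^2$ and $9KZ^2$ respectively. The block's total weight is at most $101KZ^2\le\Gamma$.

Let $\mathrm{cost}(f)$ be the weight of the edges whose ends get different labels under $f$.

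**Lemma 4.** *Every labelling $f$ that agrees with $f^*$ on the terminals satisfies*
$$\mathrm{cost}(f)\ge\mathrm{cost}(f^*)+|\{v:f(v)\ne f^*(v)\}|.$$

*Proof.* Correct the wrong labels one at a time, in layer order. When a node is corrected, its in-neighbours already agree with $f^*$. By $(\ast)$, the saving on its in-edges exceeds any loss on its out-edges by at least one. ∎

### 5.2. From Networks to Normalised Cut

Put
$$H\triangleq9km\Gamma,\qquad U\triangleq nH+m\Gamma,\qquad\Lambda\triangleq\lceil5m\Gamma U/\varepsilon\rceil.$$
By (7), these are $n^{O(1)}$.

Replace each network node by a path. The path has one node for each edge that could be attached to it, counting both possible pins of an input, and two spare nodes. Path edges have weight $H$, except that one edge on each terminal's path, its *anchor*, has weight $\Lambda$.

The resulting graph has maximum degree three and at most $6m\Gamma+2k\le n$ nodes. Its non-anchor edges weigh at most $U$ in total, and its volume is at most $4k\Lambda$.

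The prefix inserts every edge except the pins. Epoch $j$ inserts the $hmD_j$ pins for $X_j$. The query contains one node from each terminal's path and, for each block $b$, one node from the path of the output for $q_b$.

**Lemma 5.** *Under (7), this is a layered instance for ratio $1+\varepsilon$.*

*Proof.* Each part of the partition given by $f^*$ has volume at least $2\Lambda$. Any $(1+\varepsilon)$-approximate partition $\Pi$ therefore satisfies
$$\mathrm{NC}(\Pi)\le(1+\varepsilon)\frac{\mathrm{cost}(f^*)}{k\Lambda}\le\frac{2m\Gamma}{k\Lambda}.\tag{8}$$

If $\Pi$ cuts a path edge, then $\mathrm{NC}(\Pi)\ge H/(4k^2\Lambda)$, contradicting (8). So $\Pi$ is a partition of the network nodes.

Suppose a part contains no terminal. Its volume is at most $2U$. Some edge leaves it, since every non-terminal node is adjacent to a terminal. Then $\mathrm{NC}(\Pi)\ge1/(2kU)$, again contradicting (8).

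Hence each part contains exactly one terminal, and $\Pi$ defines a labelling $f$. Each part has volume at most $2\Lambda+2U\le2(1+\varepsilon)\Lambda$, so
$$\mathrm{NC}(\Pi)\ge\frac{\mathrm{cost}(f)}{(1+\varepsilon)k\Lambda}.$$
With (7) and (8), this gives
$$\mathrm{cost}(f)-\mathrm{cost}(f^*)\le3\varepsilon m\Gamma\le m/100.$$
By Lemma 4, at most $m/100$ network nodes are mislabelled. For each queried output, report the terminal that shares its label, modulo $p$. The resulting vector is good. ∎

Simulating a circuit with layered edge weights is an old idea, used for flows by Goldschlager et al. (1982). Here the constant depth keeps the weights polynomial, and Lemma 4 makes the simulation tolerate approximation.

## 6. Consequences for Coresets and Graph Oracles

**Where Claim 1 Breaks** The graph kernel used by Jourdan et al. (2026) includes a diagonal shift $\sigma$ that makes it positive definite. On a loopless graph with $n$ nodes, the kernel $k$-means cost of a partition is
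$$\sigma(n-k)-k+k\cdot\mathrm{NC}(\Pi).\tag{9}$$
A coreset preserves this cost up to a factor $1\pm\varepsilon$. The additive term in (9) leaves the minimisers unchanged, but it does not preserve approximation ratios. Indeed, $\mathrm{NC}\le1$, so for $\sigma\ge1$ and $n\ge3k/\varepsilon$ every partition is a $(1+\varepsilon)$-approximation for (9).

Our results refute the multiplicative guarantee for $\mathrm{NC}$. They do not contradict the coreset maintenance bounds or the experiments of that paper.

**Graph Oracles** Jourdan et al. (2026) also propose storing only degree information and reading the graph through an oracle at query time. On our instances, such an oracle can be implemented with $O(1)$ probes per update and per call. The lower bounds therefore apply to the total number of probes and oracle calls.

**Remaining Gaps** For constant $k$, Theorems 2 and 3 differ by a factor of $\log\log n$ at polylogarithmic update time. We have no upper bound matching Theorem 4, and that theorem says nothing for constant $\varepsilon$. We do not address amortised updates or additive approximation.

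## A. One-Bit Labels

We prove Lemma 2 using the following known result.

**Fact 1** (Buhrman et al. (1999), via Beals et al. (2001)). *For every $T$ and $0<\eta\le1/3$, there is a real multilinear polynomial of degree $O(\sqrt{T\log(1/\eta)})$ that is within $\eta$ of $\mathbf 1[z=0]$ at every $z\in\{0,1\}^T$.*

Suppose that $t_q\le c\,mE^{3/2}/\sqrt{\log B}$, for a sufficiently small absolute constant $c$. By (2), some epoch $j$ has $\mathbb E[N_j]\le t_q/E$. We use the notation of Section 3 for this epoch, and put
$$T\triangleq\lfloor20t_q\rfloor,\qquad\tau\triangleq20t_q/E,\qquad d\triangleq\lfloor Em/200\rfloor.$$

Call the real run *short* if it probes at most $T$ cells and $N_j\le\tau$. Let $\mathcal E$ be the event that the run is short and $(\omega,X)$ is regular. Markov's inequality gives
$$\Pr[\mathcal E\text{ and the output is good}]\ge2/3-0.2>0.4.\tag{10}$$

Let $o\in\mathbb F_2^m$ be the real output. For $I\subseteq[m]$, write $\chi_I(o)\triangleq(-1)^{\sum_{b\in I}o_b}$. We will show that
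$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,\chi_I(o)\chi_I(A)]\big|\le2^{1-m}\quad\text{whenever }|I|\ge m/10,\tag{11}$$
and then contradict (10). Fix such a set $I$.

**The Polynomial** Apply Fact 1 with $\eta=B^{-\tau}2^{-m-1}$ to obtain a polynomial $\pi$. We have
$$T\log(1/\eta)\le400c^2m^2E^2+40c\,m^2E^{3/2}.$$
For small $c$, the degree of $\pi$ is therefore at most $d$. Also, for small $c$,
$$\tau+3d\le Em/40\qquad\text{and}\qquad T\le dE\le dw.$$

Thus $\pi$ has at most $\binom{T+d}{d}\le(e(1+w))^d\le B^d$ monomials. Since $|\pi|\le2$ on the cube, Möbius inversion bounds each coefficient by $2^{d+1}\le B^d$. It follows that $|\pi|\le B^{3d}$ on $\{0,B\}^T$.

**An Estimator** Fix $\omega$. For a triple $\sigma=(W',P,P')$ and a batch $Q$, run the simulation and define $g(\sigma,Q)$ as follows. If it probes more than $T$ cells, or more than $\tau$ cells of $P$, put $g=0$. Otherwise let $\tilde o$ be its output, let $\ell$ be the number of probed cells in $P$, and let $u_1,u_2,\dots$ be the other probed cells. Put
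$$g(\sigma,Q)\triangleq B^\ell\,\chi_I(\tilde o)\,\pi(\hat z),\qquad\hat z_i\triangleq B\cdot\mathbf 1[u_i\in P'],$$
where $\hat z$ is padded with zeros. We always have $|g|\le B^{Em/40}$.

Now fix $X$ with $(\omega,X)$ regular, fix $Q$, and let $\sigma$ be the sampled triple. Given $P$, the variables $\hat z_i$ are independent with means $z_i\triangleq\mathbf 1[u_i\in W]$. By multilinearity, $\mathbb E_{P'}\pi(\hat z)=\pi(z)$. Replacing $\pi(z)$ by $\mathbf 1[z=0]$ changes $\mathbb E_\sigma g$ by at most $B^\tau\eta=2^{-m-1}$.

The event $z=0$ says that the simulation probes no cell of $W\setminus P$. The real and simulated runs agree until they first probe such a cell. So this event holds exactly when $P$ contains all $N_j$ cells of $W$ probed by the real run. It has probability $B^{-N_j}$, and on it the two runs coincide and $\ell=N_j$. Hence
$$\big|\mathbb E_\sigma g(\sigma,Q)-\mathbf 1[\text{short}]\,\chi_I(o)\big|\le2^{-m-1}.$$

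By (4) and $B^E\le2^w$, the triples too large to be summaries contribute at most $2e^{-6mB}B^{Em/40}\le2^{-m-1}$ to this expectation. The left side of (11) is therefore at most
$$2^{-m}+\mathbb E_{\omega,X}\max_\sigma|R_\sigma(X)|,\qquad R_\sigma(X)\triangleq\mathbb E_Q[g(\sigma,Q)\chi_I(A)],\tag{12}$$
where the maximum is over all summaries.

**No Summary Predicts the Parity** Fix $\omega$ and a summary $\sigma$, and note that $r$ is even. Expand $R_\sigma^r$ using independent batches $Q^1,\dots,Q^r$. The expectation over $X$ of a term is zero unless $\sum_iv_j(q_b^i)=0$ for every $b\in I$.

By linear independence, this requires each query to occur an even number of times in block $b$. A union bound over the pairings of $[r]$ shows that, in one block, this has probability at most $(r/|\mathcal Q|)^{r/2}\le B^{-Er/2}$. The blocks are independent and $|I|\ge m/10$, so
$$\mathbb E_X[R_\sigma^r]\le B^{Emr/40}\cdot B^{-Emr/20}.$$
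Using (3),
$$\mathbb E_X\max_\sigma|R_\sigma|\le\Big(\sum_\sigma\mathbb E_X[R_\sigma^r]\Big)^{1/r}\le2^{m/16}B^{-Em/40}\le2^{-m}.$$
Together with (12), this proves (11).

**Conclusion** There are at most $2^{0.47m}$ sets $I$ with $|I|<m/10$. By (11) and Fourier inversion, every $x\in\mathbb F_2^m$ satisfies
$$\Pr[\mathcal E\text{ and }o+A=x]\le2^{-m}(2^{0.47m}+2).$$
Summing over the at most $2^{0.081m}$ vectors $x$ of weight at most $m/100$ bounds the probability in (10) by $3\cdot2^{-0.44m}<0.4$. This contradiction proves Lemma 2. ∎

## B. Formal Statements of the Main Results

Throughout, $C$ is a sufficiently large absolute constant and $\lambda=\log(wt_u)$. The query time $t_q$ refers to queries with $k$ clusters and at most $y$ nodes. The data structure may know $n$, $k$, $y$ and $\varepsilon$ in advance.

**Theorem 2** (Any ratio). *Let $k\ge2$ and $Ck\le y\le n/(wt_u)^C$. Every data structure with a finite ratio has*
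$$t_q=\Omega\left(y\cdot\frac{\log(n/y)}{\lambda}\cdot\min\left\{1,\frac{\log k}{\lambda}\right\}\right).$$
*This holds for insertions into forests of maximum degree three that have exactly $k$ components at query time. The forests may be taken unweighted, or with weights at most $n^2$ and every component of conductance at least $1/3$ at query time.*

*Proof.* Let $p$ be the largest prime at most $\min\{k,wt_u\}$. By Bertrand's postulate, $\log p\ge\frac12\min\{\log k,\lambda\}$. With $h=2p$ we have $\log B=\Theta(\lambda)$. Let $m$ be the largest power of two at most $y/2$, and let $E$ be the largest integer with $4pmD_E\le n$. For large $C$, we have $m\ge200$, $m+p\le y$, $2k\le n/2$ and $E=\Omega(\log(n/y)/\lambda)$. Apply Lemmas 3 and 1. ∎

**Theorem 3** (Upper bound). *Let $w=\Theta(\log n)$ and $t\ge\log^{12}n$. There is a fully dynamic data structure with worst-case update time $O(t)$ whose queries make*
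$$O\Big(|Y|\Big(1+\frac{\log(n/|Y|)}{\log t}\Big)\Big)$$
*probes. On any fixed sequence of polynomial length, with high probability, its labellings are $1$-consistent whenever the optimum is zero.*

*Proof.* Take $\kappa=\lceil\sqrt t\rceil$ in Section 4.2 and use (6). ∎

**Theorem 4** (Ratio $1+\varepsilon$). *Let $\varepsilon\le(wt_u)^{-C}$, $2\le k\le\varepsilon^{-1/20}$ and $Ck\le y\le\varepsilon n$. Every data structure with ratio $1+\varepsilon$ has*
$$t_q=\Omega\left(y\cdot\frac{\log(1/\varepsilon)\,\big(\log k+\sqrt{\log(1/\varepsilon)}\big)}{\lambda^2}\right).$$
*This holds for insertions into graphs of maximum degree three with integer weights $n^{O(1)}$.*

*Proof.* Use Section 5 with $m=\lfloor y/2\rfloor$ and a prime $p\le k$. The query has $m+k\le y$ nodes. Since $h\le2w$, we have $\log B=\Theta(\lambda)$. Let $E$ be the largest integer with $D_E\le\varepsilon^{-1/8}$. For large $C$, we have $E\ge200$, $E=\Theta(\log(1/\varepsilon)/\lambda)$ and
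$$\Gamma\le404\varepsilon^{-3/4}\le1/(300\varepsilon).$$
So (7) holds and Lemma 5 applies.

Taking $p$ to be the largest prime at most $k$, Lemma 1 gives $t_q=\Omega(y\log(1/\varepsilon)\log k/\lambda^2)$. Taking $p=2$, Lemma 2 gives $t_q=\Omega(y\log^{3/2}(1/\varepsilon)/\lambda^2)$. The theorem follows from the larger of the two. ∎

**Corollary 1.** *Let $w=\Theta(\log n)$, and consider graphs of maximum degree three with polynomial integer weights.*

1. *No data structure satisfies Claim 1, even for $k=2$ and fixed $\varepsilon$.*
2. *A data structure with a finite ratio and query time $\mathrm{poly}(k,\log n)+O(|Y|)$ for all $k$ has $t_u=n^{\Omega(1)}$.*
3. *Suppose a data structure has polylogarithmic update time and, for all $k$ and $\varepsilon$, ratio $1+\varepsilon$ and query time $\mathrm{poly}(k,1/\varepsilon,\log n)+|Y|\cdot L(n)$. Then $L(n)=\Omega((\log n/\log\log n)^2)$. If it supports only $k=2$, then $L(n)=\Omega(\log^{3/2}n/(\log\log n)^2)$.*

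*Proof.* Take $y=\lfloor\sqrt n\rfloor$, and let $\delta>0$ be a sufficiently small constant.

For part 1, Claim 1 gives $t_q=O(y)$, while Theorem 2 gives $t_q=\Omega(y\log n/(\log\log n)^2)$.

For part 2, suppose $wt_u\le n^\delta$. Since $t_u$ is an upper bound, we may assume equality. With $k=\lceil n^\delta\rceil$, Theorem 2 gives $t_q=\Omega(y/\delta)$. This exceeds the assumed query time when $\delta$ is small.

For part 3, apply Theorem 4 with $\varepsilon=n^{-\delta}$, and with $k=\lfloor n^{\delta/20}\rfloor$ or $k=2$. The fixed cost of the query is then $o(y)$. ∎
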